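# The Pareto Frontier of the Planar Electric Autonomous Dial-A-Ride Problem with Random Demand, up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Electric Autonomous Dial-A-Ride Problem (E-ADARP) weighs total travel time against total excess user ride time. We determine the whole Pareto frontier between the expectations of these objectives, up to constant factors. We assume Poisson requests of bounded density in a square, Euclidean or Manhattan travel times, a fixed ride-time limit, a free fleet size, and batteries that last for fifteen crossings of the square. One formula covers all demand rates and capacities, and all pickup windows and service durations up to one crossing time. It also covers every booking notice, from the static problem to on-demand service, where a request may be declined at unit cost. The lower bound holds for all policies, and an explicit timetable attains it. For $n$ expected requests, wide windows, unlimited capacity and no service durations, the Euclidean frontier is $(\text{travel})^3\times(\text{excess})\asymp n^3$ for total excess between $1$ and $n$. With fixed weights, the weighted-sum optimum is then $\Theta(n^{3/4})$. It is $\Theta(n^{2/3})$ in the Manhattan metric and $\Theta(n^{4/5})$ for worst-case static requests.

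## 1. Introduction

In a Dial-A-Ride Problem (DARP), shared vehicles carry users from their origins to their destinations. Sharing saves travel, but each additional stop delays everyone on board. The E-ADARP of Bongiovanni et al. (2019) places this conflict in the objective, which is a weighted sum of travel time and excess ride time.

Su et al. (2022) solve the E-ADARP by branch-and-price. On their instances, a few percent of additional travel removes much of the excess ride time, and the root bound is usually tight. They propose studying the full trade-off and the dynamic problem. Su et al. (2025) compute the trade-off for benchmark instances. These computations leave open how it depends on demand, capacity, time windows and advance information. We answer this question, up to constant factors, for random planar demand.

The paper makes the following contributions.

- **From a theoretical perspective:** For the model of Section 3, the least expected travel per request is of order $1/\kappa$, where $\kappa$ is an explicit *pooling number* (Theorem 1). No logarithmic factor is lost. In the static case, the lower bound also applies to the set covering relaxation used in branch-and-price.
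- **From an algorithmic perspective:** A fixed timetable of flexible lines attains the bound. It assigns each request when it is announced and guarantees the excess ride time of every passenger.
- **From a model perspective:** The static and dynamic problems are treated together through one parameter, the booking notice. We also determine the worst-case static frontier when windows are at least as wide as the allowed excess (Theorem 2).
- **Managerial insights:** With negligible service durations, we identify when service quality costs only a constant factor in travel, and how early users must book to give the operator the benefit of full information.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem, which Section 4 proves. Section 5 derives consequences and treats arbitrary instances. Section 6 concludes.

## 2. Literature Review

### 2.1. Related Literature of the Cost–Quality Trade-off

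Parragh et al. (2009) and Molenbruch et al. (2017) approximate DARP frontiers heuristically, and Su et al. (2025) give an exact method for the E-ADARP. Daganzo and Ouyang (2019) derive approximate formulas for particular dispatching rules. Daganzo et al. (2020) and Ouyang et al. (2021) add detour guarantees and reservations. Tachet et al. (2017) and Molkenthin et al. (2019) obtain scaling laws from data, simulation and approximate models.

### 2.2. Related Literature of Probabilistic Routing Analysis

Beardwood et al. (1959) show that the shortest tour through $n$ random points has length of order $\sqrt n$. Stein (1978) obtains the same order for the uncapacitated DARP without ride-time restrictions. Bramel and Simchi-Levi (1997) analyze set covering bounds on random instances. Bertsimas and van Ryzin (1991) and Cachon et al. (2026) prove bounds over all policies for dynamic requests with a single stop.

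Several ideas used below have precedents. Gupta et al. (2010) separate preemptive from non-preemptive planar tours by limiting the number of pairs a short path can serve. Berger and Torri (2019) bound the number of random points on a nearly straight path by volume estimates. Our measure of detour is the regret used by Friggstad and Swamy (2014). Flexible lines are studied by Quadrifoglio et al. (2006). The removal of small clusters scale by scale in Lemma 1 follows an idea of Gács (1986).

### 2.3. Conclusion and Motivation

To our knowledge, these works do not give matching bounds for the frontier between travel and excess ride time. A lower bound must allow all pickup orders, drop-off orders and waiting strategies, including adaptive ones. An upper bound must absorb local surges of demand without the logarithmic overcapacity that a union bound would require.

## 3. The E-ADARP Description and Main Theorem

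### 3.1. Notation and Problem Statement

The service region is $U=[0,1]^2$, and $\|\cdot\|$ is the Euclidean or the Manhattan norm. A request $i=(p_i,d_i,e_i)$ consists of one passenger with origin $p_i\in U$, destination $d_i\in U$ and earliest pickup time $e_i\in[0,T_p]$, where $T_p\ge1$.

Requests form a Poisson process with intensity $\rho f$, where $0\le f\le\Lambda$ and $\int f=T_p$. Their expected number is $n=\rho T_p$. Demand may vary in space and time, and origins and destinations may be dependent.

| Parameter | Definition |
|---|---|
| $\rho>0$ | Mean number of requests per unit of time |
| $\tau\in[0,1]$ | Width of the pickup windows |
| $s\in[0,1]$ | Duration of each pickup and drop-off |
| $C\in\{1,2,\dots,\infty\}$ | Vehicle capacity |
| $m\ge3$ | Maximum user ride time, a finite constant |
| $\delta\in[\tau,\infty]$, $\delta>0$ | Booking notice |

Request $i$ is announced at time $a_i=e_i+\tau-\delta$. Thus $\delta=\tau$ is on-demand service and $\delta=\infty$ is the static problem.

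Vehicles move continuously in the plane at speed at most one. A *policy* determines their movements and services from the requests announced so far, possibly with independent randomization. In the static case, shortcutting between stops while keeping the service times gives ordinary E-ADARP routes.

The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $\Lambda$ and $m$. So does the letter $c$, whose value may change from line to line.

### 3.2. Objectives of the E-ADARP

Let $T_i$ and $T_i'$ be the start times of the pickup and drop-off of request $i$. Its excess ride time is
$$R_i=T_i'-(T_i+s)-\|d_i-p_i\|.$$
The total excess is $\mathcal R=\sum_iR_i$, and the total travel $\mathcal T$ is the distance driven. If $\delta<\infty$, a request may be declined, which adds $1$ to $\mathcal T$. If $\delta=\infty$, every request must be served. The Pareto frontier is
$$\Phi(\varepsilon)=\inf\{\mathbb E\mathcal T:\ \text{feasible policies with }\mathbb E\mathcal R\le\varepsilon n\}.$$

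### 3.3. Constraints of the E-ADARP

1. Each served request stays in one vehicle from its pickup to its drop-off.
2. Services take place one at a time, with the vehicle at rest.
3. $T_i\in[e_i,e_i+\tau]$ and $T_i'-(T_i+s)\le m$.
4. No vehicle carries more than $C$ passengers.
5. Vehicles start fully charged at a depot in $U$ and return there. Their number and departure times are free.
6. Only empty vehicles may recharge. The depot is a recharging station with unlimited visits. A full battery covers a distance of at least $15$ beyond any required reserve.

Under the last assumption, the battery turns out to affect only constant factors.

### 3.4. The Pooling Number

Suppose that $k$ users share a vehicle and each tolerates an excess of $\varepsilon$. Each stop may then cost about $\varepsilon/k$. For $h>0$, define
$$
b(h)=\begin{cases}\min\{h,\sqrt{h\varepsilon/k}\}&\text{(Euclidean)},\\ h&\text{(Manhattan)},\end{cases}
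\qquad \sigma(h)=\tau+\min\{h,\varepsilon/k\}.
$$
These quantities measure how far the vehicle can adjust, sideways and in time, when it has time $h$ to prepare for a stop.

**Definition 1 (Pooling number).** For $\varepsilon\in[0,1]$ and real $k\ge1$, let $h_k=\min\{\delta,1/k\}$ and
$$F(k)=\rho\,\sigma(h_k)\,b(h_k)\,b(1/k).$$
The pooling number $\kappa=\kappa(\varepsilon)$ is the largest $k\ge1$ such that
$$k\le C,\qquad ks\le\varepsilon,\qquad k\le F(k).\tag{1}$$
If there is no such $k$, then $\kappa=1$.

The function $F$ is continuous and nonincreasing in $k$.

**Example 1.** Solving (1) gives $\kappa\asymp\max\{1,\min\{C,\varepsilon/s,K\}\}$, where $\varepsilon/s=\infty$ if $s=0$ and $K$ is as follows.

| | Static ($\delta=\infty$) | On demand ($\delta=\tau$) |
|---|---|---|
| Euclidean | $(\rho\tau\varepsilon)^{1/3}+(\rho\varepsilon^2)^{1/4}$ | $\min\{(\rho\tau\varepsilon)^{1/3},(\rho\tau^{3/2}\varepsilon)^{2/5},(\rho\tau^2\sqrt\varepsilon)^{1/2}\}$ |
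| Manhattan | $(\rho\tau)^{1/3}+(\rho\varepsilon)^{1/4}$ | $\min\{(\rho\tau)^{1/3},(\rho\tau^2)^{1/2}\}$ |

**Theorem 1.** *In the model of Sections 3.1–3.3, for all parameter values and all $\varepsilon\in[0,1]$,*
$$\Phi(\varepsilon)\asymp\frac{n}{\kappa(\varepsilon)}.$$
*The upper bound is attained by a policy with $R_i\le\varepsilon$ for every served request. For $1\le\varepsilon\le\infty$, we have $\Phi(\varepsilon)\asymp n/\kappa(1)$.*

## 4. Timetable Policy and Matching Lower Bound

We use two standard facts about Poisson processes.

- **(P1)** If the intensity measure is $\mu$, the expected number of ordered $q$-tuples of distinct points in a measurable set is its $\mu^q$-measure (Last and Penrose, 2017, Chapter 4).
- **(P2)** If $\delta<\infty$ and $Z(a,p,d)\ge0$ is predictable in the announcement time $a$, then $\mathbb E\sum_iZ(a_i,p_i,d_i)\le\Lambda\rho\,\mathbb E\int Z$. This follows from the compensation formula (Brémaud, 1981, Chapter VIII).

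### 4.1. The Timetable Policy

We describe a policy that may decline requests. In the static case, each declined request instead receives a private vehicle, with travel at most $6$ and no excess.

If $\kappa<32$, decline all requests. Otherwise (1) holds at $k=\kappa$. Evaluate $b$ and $\sigma$ at this $k$, and put $h=h_\kappa$ and $\xi=\varepsilon/\kappa\ge s$.

#### 4.1.1. Constructing the Timetable

The symmetries of the square divide the requests into eight classes, which we treat separately. We may therefore assume that each request has $p=(x,y)$ and $d=(x',y')$ with $x<x'$, and that its slope lies in $(0,1]$.

We further divide the slopes into *bands*, each with a parameter $\lambda$. In the Euclidean case there is one band, with $\lambda=1$. In the Manhattan case the bands are $(\lambda,2\lambda]$ for $\lambda=1/2,1/4,\dots$. A band contains $O(\lambda n)$ requests in expectation. For each band, set
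$$
\kappa_\lambda=\lambda^{2/3}\kappa,\quad b_1=\lambda^{1/3}b(h),\quad b_2=\lambda^{1/3}b(1/\kappa),\quad
\Delta_j=\frac{32\cdot2^j}{\kappa_\lambda},\quad g=\frac{\eta\kappa_\lambda}{\rho b_1b_2},
$$
where $\eta=10^{-6}/\Lambda$. By (1) and the definitions,
$$g\le\sigma(h)/4,\qquad b_1\le\min\{h,b_2\},\qquad 2^jb_2\le\lambda\Delta_j/32.\tag{2}$$

Bands with $\kappa_\lambda<32$ are declined. Together they contain $O(n\kappa^{-3/2})$ requests in expectation. For any other band, let $J$ be the largest $j$ with $\Delta_j\le1$.

At each *level* $j=0,\dots,J$, a request determines a line $Y=\beta+\theta X$. The slope $\theta$ is the slope of the request, rounded down to a multiple of $2^jb_2$. The intercept $\beta$ is $y-\theta x$, rounded down to a multiple of $b_1/8$. Both stops lie on or above the line. The vertical offset is at most $b_1/8$ for the pickup and at most $2^{j+1}b_2$ for the drop-off.

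A *run* is a point that moves along such a line from $X=-1/2$ to $X=3/2$ at speed $1/(1+\varepsilon/4)$, starting at a multiple of $g$. A vehicle follows its run, except during the following full-speed excursions.

1. For a pickup, it leaves the run at $X=x-h/8$, drives to $p$, waits until $e_i$ if necessary, and performs the service. It returns to the line at $X=x+\Delta_j/2$.
2. For a drop-off, it leaves at $X=x'-\Delta_j/2$, serves $d$, and returns at $X=x'+\Delta_j/2$.
3. If $x'-x<\Delta_j$, the two excursions are merged by driving directly from $p$ to $d$.

After an excursion, the vehicle waits for its run.

The *level-$j$ run of request $i$* is the last run on its line whose pickup excursion reaches $p_i$ by time $e_i+\tau$. Two requests *conflict at level $j$* if they have the same level-$j$ run and a stop of one is within horizontal distance $\Delta_j$ of a stop of the other.

We dispatch $(j+1)^2$ vehicles on every level-$j$ run that a request of the band could determine. When a request is announced, it tries the levels in increasing order. It joins the first vehicle on its run to which no conflicting request has been assigned. If all levels fail, it is declined. In the static case, requests are processed in any order.

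#### 4.1.2. Feasibility

**Proposition 1.** *The policy is feasible, and every served request has $R_i\le\varepsilon$.*

*Proof.* Excursions for different requests of a vehicle occupy disjoint ranges of $X$. A vehicle receives at most $1+1/\Delta_j\le\kappa\le C$ requests.

The leg into a pickup takes at most $2h/8+b_1/8\le3h/8$. The vehicle arrives in $(e_i+\tau-g,\,e_i+\tau]$. Since $g\le\sigma(h)/4\le\delta/2$, the excursion starts after the announcement. The wait at the pickup is at most $(g-\tau)^+\le\xi$.

We next show that the vehicle returns in time. An excursion has at most three legs and bypasses a segment of length at least $\Delta_j/2$. On that segment, the run loses at least $\varepsilon\Delta_j/8$ relative to full speed. Waiting and services take at most $3\xi\le3\varepsilon\Delta_j/32$. It suffices to bound the additional distance by $\varepsilon\Delta_j/32$.

- *Euclidean case.* For $L>0$, Taylor's formula gives
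$$\|(L,\theta L+w)\|\le L\sqrt{1+\theta^2}+\frac{\theta w}{\sqrt{1+\theta^2}}+\frac{w^2}{2L}.$$
The linear terms cancel over an excursion. We have $b_1^2\le h\xi$ and $2^jb_2=\sqrt\varepsilon\Delta_j/32$. Hence the quadratic term is at most $\xi/16$ on the leg into a pickup, at most $\varepsilon\Delta_j/256$ on a leg of width $\Delta_j/2$, and at most $(2^jb_2)^2\Delta_j/2$ on a direct leg from $p$ to $d$. Each of these is at most $\varepsilon\Delta_j/256$.
- *Manhattan case.* By (2), $\theta\ge\lambda/2$, and every offset is at most $\lambda\Delta_j/16\le\theta\Delta_j/2$. Thus every leg is nondecreasing in both coordinates, and there is no additional distance.

Let $z$ be the start of the pickup excursion of request $i$, and let $z'$ be the end of its drop-off excursion. Then $\|z'-z\|\le4$, and the ride time is at most
$$(1+\varepsilon/4)\|z'-z\|-\|p_i-z\|-\|z'-d_i\|\le\|d_i-p_i\|+\varepsilon\le m.$$

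Finally, a run lasts at most $5$, and each of its ends is within distance $5$ of the depot. One charge therefore suffices. ∎

#### 4.1.3. Cost of the Policy

**Proposition 2.** *The policy has $\mathbb E\mathcal T=O(n/\kappa)$.*

*Proof.* Level $j$ of a band uses $O(\lambda/(2^jb_2))$ slopes, $O(1/b_1)$ intercepts and $O(T_p/g)$ starting times. Its vehicles each travel at most $15$. The travel for the band is therefore
$$O\Big(\sum_j(j+1)^22^{-j}\frac{\lambda T_p}{b_1b_2g}\Big)=O(\lambda n/\kappa_\lambda)=O(\lambda^{1/3}n/\kappa).$$

Consider the requests that conflict with a given request at level $j$. Their two stops lie in strips of heights $b_1/8$ and $2^{j+1}b_2$. One of their two abscissae lies in a set of length at most $4\Delta_j$. Given their stops, their earliest time lies in an interval of length $g$. The intensity measure of this set is at most
$$\Lambda\rho\cdot8\Delta_j\cdot\frac{b_1}{8}\cdot2^{j+1}b_2\cdot g=64\Lambda\eta4^j\le10^{-4}4^j.$$
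A request fails at level $j$ only if it conflicts with $(j+1)^2$ other requests that reached this level. We apply the following lemma, with $X_j$ the set of requests reaching level $j$ and $X_{J+1}$ the set of declined requests.

**Lemma 1.** *Let $X_0$ be a Poisson process with finite non-atomic intensity measure $\mu$. Let $\sim_0,\dots,\sim_J$ be symmetric measurable relations with $\mu\{i':i'\sim_ji\}\le10^{-4}4^j$ for all $i,j$. Suppose that $X_0\supseteq\dots\supseteq X_{J+1}$ and that every point of $X_{j+1}$ is $\sim_j$-related to at least $(j+1)^2$ other points of $X_j$. Then $\mathbb E|X_{J+1}|\le2^{-J}\mathbb E|X_0|$.*

Since $2^J>\kappa_\lambda/64$, the band has $O(\lambda^{1/3}n/\kappa)$ declined requests in expectation. Summing over the bands proves the proposition. ∎

*Proof of Lemma 1.* Let $G_j$ join two points if they are $\sim_t$-related for some $t\le j$. Put $Y_0=X_0$, and let $Y_{j+1}$ be the union of the components of $G_j[Y_j]$ with more than $(j+1)^2$ points. By induction, $X_j\subseteq Y_j$.

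Take a component $Z$ of $G_J[Y_J]$ contained in $Y_{J+1}$. It has $q+1$ points, where $q\ge(J+1)^2$. For every $t\le J$, it is a union of components of $G_t[Y_t]$, each with more than $(t+1)^2$ points. These partitions of $Z$ are nested.

Build a spanning tree of $Z$ in stages $t=0,\dots,J$. At stage $t$, connect each part of the $t$-th partition by adding edges of $G_t$, and give these edges label $t$. At most $q/(t+1)^2$ edges have a label greater than $t$. The labels therefore sum to at most $2q$.

We count such trees with a distinguished root. There are $(q+1)^{q-1}$ trees on $q+1$ numbered vertices, and $\binom{3q}{q}\le8^q$ labelings with sum at most $2q$. We may divide by $q!$ for the order of the non-root points. Integrating from the leaves, an edge with label $t$ contributes at most $2\cdot10^{-4}4^t$. By (P1), the expected number of roots is at most
$$\mathbb E|X_0|\,\frac{(q+1)^{q-1}}{q!}\,8^q\,(2\cdot10^{-4})^q\,4^{2q}\le4^{-q}\,\mathbb E|X_0|,$$
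where we used $(q+1)^{q-1}/q!\le3^q$. Summing over $q\ge(J+1)^2$ completes the proof. ∎

### 4.2. The Lower Bound

Let $\varepsilon\in(0,1]$. Fix any policy with $\mathbb E\mathcal R\le\varepsilon n$. If $\varepsilon=1$, we allow any policy at all, which will prove the last statement of Theorem 1.

#### 4.2.1. Groups and Leaders

Put $\ell=1/(8\sqrt\Lambda)$, and call request $i$ *long* if $\|d_i-p_i\|\ge2\ell$. In expectation, at least $3n/4$ requests are long. A served request is *delayed* if $R_i>4m\varepsilon$. At most $n/4$ requests are delayed in expectation, and none are if $\varepsilon=1$.

Cut every trajectory into consecutive pieces of length $\ell$. Assign each served request that is long and not delayed to a complete piece contained in its ride. The requests assigned to one piece form a *group*. All pickups of a group precede all its drop-offs.

Let $A\ge4m$ be a large constant, chosen below, and take an integer $k$ with $A\kappa<k\le2A\kappa$.

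**Definition 2 (Leader).** A member of a group is a *leader* if at least $k$ other members are picked up after it.

A group has at most $k$ members that are not leaders. Since $k/\ell\ge1$, the term $\mathcal T$ also accounts for declined requests in the inequality
$$\#\text{long}\le\frac k\ell\,\mathcal T+\#\text{delayed}+\#\text{leaders}.\tag{3}$$

**Proposition 3.** *If $A$ is large enough in terms of $\Lambda$ and $m$, the expected number of leaders is at most $n/4$.*

*Proof of Theorem 1.* Propositions 1 and 2 give the upper bound. Inequality (3) and Proposition 3 give $\mathbb E\mathcal T\ge\ell n/(4k)=\Omega(n/\kappa)$. For $\varepsilon=0$, use $\Phi(0)\ge\Phi(\varepsilon')$ and let $\varepsilon'\downarrow0$. The conditions (1) are closed in $(k,\varepsilon)$, so $\limsup\kappa(\varepsilon')\le\kappa(0)$. ∎

It remains to prove Proposition 3. From now on, $b$ and $\sigma$ are evaluated at the integer $k$. We put $\xi=\varepsilon/k$ and $W(h)=\sigma(h)b(h)$, so that $F(k)=\rho W(h_k)b(1/k)$.

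#### 4.2.2. Geometry of a Group

Number a leader $0$, and number the next $k$ members of its group $1,\dots,k$ in pickup order. Put $v_j=p_j-p_{j-1}$ and
$$y_j=T_j-T_0-\sum_{i=1}^j\|v_i\|.$$
The leader sits through $k$ pickups, so $R_0\ge ks$. The triangle inequality gives
$$0=y_0\le y_1\le\dots\le y_k\le s+R_0\le8m\varepsilon.\tag{4}$$

In the Euclidean case, let $u_j$ be the unit direction of $d_j-p_j$, and define $r(v)=\|v\|-u_0\cdot v$. In the Manhattan case, put $r=0$. Let $\Gamma$ be the trajectory from the pickup of the leader to the last drop-off of these $k+1$ requests.

**Lemma 2.** *The displacement vectors $v$ of any non-overlapping subarcs of $\Gamma$ satisfy $\sum_v\big(k\|v\|+r(v)/\xi\big)\le ck$.*

*Proof.* The rides of the leader and of the member $j$ dropped last cover $\Gamma$. Thus $\Gamma$ has length at most $2m$, which settles the Manhattan case.

In the Euclidean case, let $w$ be the unit tangent, and integrate with respect to arc length. Over the ride of any member $i$,
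$$\tfrac12\int\|w-u_i\|^2=\int(1-u_i\cdot w)\le R_i\le4m\varepsilon.$$
The rides of $0$ and $j$ share a piece of length $\ell$, so $\ell\|u_0-u_j\|^2\le4(R_0+R_j)$. Therefore
$$\int_\Gamma r(w)\le R_0+2R_j+m\|u_0-u_j\|^2=O(\varepsilon).$$
The value of $r$ at the displacement of a subarc is at most the integral of $r(w)$ over that subarc. ∎

We need three integrals. Let
$$\psi(v)=\mathbf 1\{\|v\|\le\delta\}\exp\Big(-\frac{r(v)+(\delta-\tau-\|v\|)^+}{\xi}\Big).$$
Then, with $\delta<\infty$ in the last two bounds,
$$
\int e^{-k\|v\|-r(v)/\xi}dv\le\frac{c\,b(1/k)}k,\qquad
\int_{\|v\|\le\delta}e^{-r(v)/\xi}dv\le c\,\delta b(\delta),\qquad
\int\psi\le cW(\delta).\tag{5}
$$
To verify them, integrate first over the circle $\|v\|=t$. In the Euclidean case, this gives $t\int_{-\pi}^{\pi}e^{-t(1-\cos\vartheta)/\xi}d\vartheta\le c\,b(t)$. In the Manhattan case, it gives $4t=4b(t)$. The first bound follows from $b(t)\le(1+kt)b(1/k)$, and the second from the monotonicity of $b$. The third also uses $\int_0^\delta e^{-(\delta-\tau-t)^+/\xi}dt\le\sigma(\delta)$.

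Given the leader, let $D_q$ be the set of $q$-tuples of points that can be visited, in some order, by a polygon from $p_0$ whose steps satisfy the bound of Lemma 2. The destinations of any $q$ of the members $1,\dots,k$ belong to $D_q$. For a fixed order, the indicator of this condition is at most $e^{ck}\prod_ve^{-k\|v\|-r(v)/\xi}$. Hence, for $k/3\le q\le k$,
$$\operatorname{vol}(D_q)\le q!\,e^{ck}\big(c\,b(1/k)/k\big)^q\le\big(c\,b(1/k)\big)^q.\tag{6}$$

#### 4.2.3. Counting Leaders

*Proof of Proposition 3.* Since $k/A>\kappa$, the number $k/A$ violates one of the conditions (1). If it violates the first, then $k>C$. If it violates the second, then $ks>4m\varepsilon$. In both cases there are no leaders. We may therefore assume
$$F(k)\le F(k/A)<k/A.\tag{7}$$

When $\delta<1/k$, call member $j\ge1$ *close* if $T_j-T_{j-1}\le\delta$. When $\delta\ge1/k$, call no member close. We count two types of leaders.

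**Type 1: $\delta\ge1/k$, or at least $2k/3$ members are close.** Fix the request of the leader. We bound the volume of the possible $(p_j,e_j)_{j=1}^k$.

Fix the set of close members, say of size $q$, and the integers $\lfloor y_j/\xi\rfloor$. By (4), these integers form a nondecreasing sequence in $[0,8mk]$. There are thus at most $c^k$ choices in total.

Given the pickup points, $e_j$ now lies in an interval of length $2\tau+\xi\le2\sigma(1/k)$. If $j$ is close, we also have $\|v_j\|\le\delta$ and $|e_j-e_{j-1}|\le2\delta$. Given $e_{j-1}$, the interval for $e_j$ then has length at most $\min\{2\tau+\xi,4\delta\}\le4\sigma(\delta)$.

Integrate over $e_k,\dots,e_1$, and then over the steps $v_j$ using Lemma 2 and (5). The volume is at most
$$c^k\big(W(1/k)/k\big)^{k-q}\big(\delta W(\delta)\big)^q,\tag{8}$$
where the last factor is omitted if $q=0$.

If $\delta<1/k$, then $W(1/k)\le W(\delta)/(k\delta)^2$, because $b(h)/h$ and $\sigma(h)/h$ are nonincreasing. Expression (8) is then at most $(cW(\delta)/k)^k(k\delta)^{3q-2k}$, and $3q\ge2k$. In all cases, the total volume is at most $(cW(h_k)/k)^k$.

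By (6) and (P1), the expected number of leaders of Type 1 is at most
$$n(\Lambda\rho)^k\big(cW(h_k)/k\big)^k\big(c\,b(1/k)\big)^k\le n\big(cF(k)/k\big)^k.\tag{9}$$

**Type 2: $\delta<1/k$, and more than $k/3$ members are not close.** Put $q=\lceil k/3\rceil$, and choose $q$ such members. Let $z(t)$ be the position of the leader's vehicle.

For a chosen member $j$, we have $T_j\in[a_j+\delta-\tau,\,a_j+\delta]$, and hence $T_{j-1}<a_j\le T_j$. The vectors $\tilde v_j=p_j-z(a_j)$ are therefore displacements of non-overlapping subarcs of $\Gamma$. They satisfy $\|\tilde v_j\|\le\delta$ and
$$(\delta-\tau-\|\tilde v_j\|)^+\le T_j-a_j-\|\tilde v_j\|\le y_j-y_{j-1}.$$
Lemma 2 and (4) imply $\prod_j\psi(\tilde v_j)\ge e^{-ck}$.

Now take any served request as request $0$, and define
$$S=\sum\ \mathbf 1\{(d_1,\dots,d_q)\in D_q\}\prod_{j=1}^q\psi\big(p_j-z(a_j)\big).$$
The sum runs over all $q$-tuples of requests with $T_0<a_1<\dots<a_q\le T_0+2m$. If request $0$ is a leader of Type 2, then $S\ge e^{-ck}$.

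Condition on the history at the stopping time $T_0$. This determines the vehicle, $\psi$ and $D_q$. The position $z$ is continuous and adapted, so it is predictable. Sums over strictly earlier announcements are also predictable. We may thus apply (P2) $q$ times, starting with the last announced request. Each application integrates out one pickup point and gives the factor $\Lambda\rho\int\psi$, wherever the vehicle is. By (5) and (6),
$$\mathbb E[S\mid\text{history at }T_0]\le\frac{(2m)^q}{q!}\Big(\Lambda\rho\int\psi\Big)^q\operatorname{vol}(D_q)\le\big(cF(k)/k\big)^q.$$
Markov's inequality costs a factor $e^{ck}\le e^{3cq}$. Summing over the requests in order of announcement, the expected number of leaders of Type 2 is at most $n(cF(k)/k)^q$.

By (7), the two types together contribute at most $n(c/A)^k+n(c/A)^q$. This is at most $n/4$ for large $A$. ∎

## 5. Consequences and Worst-Case Instances

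### 5.1. The Weighted-Sum Objective and the Root Bound

The *set covering relaxation* of the static problem assigns nonnegative weights to feasible routes so that each request is covered at least once. It is the continuous master problem of Su et al. (2022), with no limits on vehicles or on depot and station visits, and with all requests served.

**Corollary 1.** *In the model of Section 3, for all $w_1,w_2>0$,*
$$\inf\ \mathbb E[w_1\mathcal T+w_2\mathcal R]\asymp n\inf_{0\le\varepsilon\le1}\Big(\frac{w_1}{\kappa(\varepsilon)}+w_2\varepsilon\Big).$$
*In the static case, the expected value of the set covering relaxation has the same order.*

*Proof.* The timetable gives the upper bound. For the lower bound, apply Theorem 1 with $\varepsilon=\mathbb E\mathcal R/n$.

In the static case, all leaders are of Type 1. Bound (9) counts the requests that begin a tuple satisfying certain geometric conditions. This set of requests depends only on the instance and contains the leaders of every feasible route. On any route, the number of long requests outside this set is at most $k/\ell$ times the route length, plus the number of delayed requests. Multiplying by the route weights and summing gives (3) for fractional solutions. The rest of the proof is unchanged. ∎

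**Example 2 (Example 1 continued).** Let $\tau=T_p=1$, $s=0$, $C=\infty$ and $n\ge1$. In the Euclidean case,
$$\Phi(\varepsilon)^3\cdot\varepsilon n\asymp n^3\qquad(1/n\le\varepsilon\le1).$$
For fixed weights, the optimum is $\Theta(n^{3/4})$, obtained at $\varepsilon=n^{-1/4}$. In the Manhattan case it is $\Theta(n^{2/3})$, and this order is attained with zero excess.

### 5.2. Arbitrary Instances

For the traveling salesman problem, uniform random points have the worst possible order of cost. For the E-ADARP objective, concentrated demand is polynomially more expensive.

**Theorem 2.** *Consider the static problem in either norm, with exactly $n$ arbitrary requests, $\rho=n/T_p$ and $0<\varepsilon\le\tau\le1$. Let*
$$\kappa'=\max\{1,\min\{C,\varepsilon/s,(\rho\tau\varepsilon^2)^{1/3}\}\}.$$
*Every instance has a solution with all $R_i\le\varepsilon$ and $\mathcal T=O(n/\kappa')$. On some instance, every solution with $\mathcal R\le\varepsilon n$ has $\mathcal T=\Omega(n/\kappa')$.*

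*Proof.* **Upper bound.** If $\kappa'<20$, serve each request alone. Otherwise put $\xi=\varepsilon/\kappa'\ge s$. Assign lines as in Section 4.1.1, rounding both slope and intercept to multiples of $\xi$. Both stops are within vertical distance $2\xi$ of the line.

Give each request a starting time in $(\tau/2)\mathbb Z$ at which a full-speed vehicle leaving $X=0$ would pass its pickup abscissa during $[e_i,e_i+\tau/2)$. There are $O(T_p/(\tau\xi^2))=O(n/\kappa')$ combinations of line and starting time. Split the requests of each combination into batches of size $\lfloor\kappa'/20\rfloor$ and at most one smaller batch. This gives $O(n/\kappa')$ batches.

Serve a batch by driving along its line and making a vertical round trip to each stop. Each stop takes at most $4\xi+s\le5\xi$, so the total delay is at most $\varepsilon/2\le\tau/2$. All windows are met, and each excess is at most $\varepsilon/2+4\xi\le\varepsilon$. Each route has length less than $15$.

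**Lower bound.** Let
$$P=\{(\tfrac14+t+w,\ \tfrac14-t+w):\ |t|\le\tfrac1{16},\ 0\le w\le\tfrac{\varepsilon}{16}\},$$
a strip of area $\varepsilon/64$. Draw $n$ independent requests uniformly from $P\times(P+(\frac12,\frac12))\times[0,T_p]$. Both coordinates of $d_i-p_i$ lie in $[5/16,11/16]$. Define groups and leaders with $\ell=1/8$ and $A\kappa'<k\le2A\kappa'$. All requests are long. As in Proposition 3, either there are no leaders or $\rho\tau\varepsilon^2<(k/A)^3$.

For a leader, choose a linear functional $\varphi\le\|\cdot\|$ with $\varphi(d_0-p_0)=\|d_0-p_0\|$. The range of directions gives $|\varphi(1,-1)|\le\|(1,-1)\|/2$ in both norms. Moreover, $p_k-p_0$ is within $O(\varepsilon)$ of a multiple of $(1,-1)$. The distance $L$ driven from $p_0$ to $p_k$ therefore satisfies
$$L\le\varphi(p_k-p_0)+R_0\le L/2+O(\varepsilon).$$
Thus $L=O(\varepsilon)$, and (4) gives $|e_j-e_0|=O(\tau)$. The same argument, applied to the member dropped last, places all $k+1$ drop-offs on a path of length $O(\varepsilon)$. After doubling it, we may start this path at $d_0$.

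The $k$-step polygons of length $O(\varepsilon)$ from a fixed point have volume at most $(c\varepsilon)^{2k}/(2k)!\le(c\varepsilon^2/k^2)^k$. The probability that a given request begins such a tuple is consequently at most
$$n^k\,k!\,(c\varepsilon/k^2)^{2k}(c\tau/T_p)^k\le(c\rho\tau\varepsilon^2/k^3)^k\le1/4$$
for large $A$. Hence some instance has at most $n/4$ possible leaders, and (3) completes the proof. ∎

With the parameters of Example 2 and $\varepsilon=n^{-1/5}$, Theorem 2 shows that the worst-case optimum for fixed weights is $\Theta(n^{4/5})$ in both norms.

### 5.3. Managerial Insights

The following statements concern the random model with $s=0$.

**The impact of capacity.** Take the Euclidean norm, $\tau=T_p=1$, $n\ge1$ and fixed weights. The minimum expected travel has order $n/\min\{C,n^{1/3}\}$. The expected travel of a weighted-sum optimum has order $n/\min\{C,n^{1/4}\}$. Indeed, Corollary 1 gives the upper bound. For the lower bound, use $\kappa\le C$ if $C\le n^{1/4}$. Otherwise the optimum has $\varepsilon=O(n^{-1/4})$, and so $\kappa=O(n^{1/4})$.

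Including excess ride time in the objective therefore costs a bounded factor in travel exactly when $C=O(n^{1/4})$. For larger vehicles, the factor grows up to order $n^{1/12}$. The small travel increase observed by Su et al. (2022) cannot persist at all capacities.

**The impact of street geometry.** In the Manhattan norm with $\tau=1$, we have $\kappa(0)\asymp\kappa(1)$. Removing all excess ride time then costs only a constant factor, at every capacity.

**The impact of reservations.** Write $\kappa_\delta$ for the pooling number at notice $\delta$. If $\delta\ge1/\kappa_\infty$, Definition 1 gives $\kappa_\delta=\kappa_\infty$. A notice of about the time between two consecutive stops is thus as good as full information, up to a constant factor.

For $C=\infty$ and large $\kappa_\infty$, this threshold has the right order. Suppose that $\delta<1/\kappa_\infty$ and $k=\kappa_\delta>1$. Since $k^3F_\infty(k)$ is nondecreasing,
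$$k\le F_\delta(k)\le\sqrt{\delta k}\,F_\infty(k)\le\sqrt{\delta\kappa_\infty}\,\kappa_\infty^4/k^3.$$
Hence $\kappa_\delta\le\max\{1,(\delta\kappa_\infty)^{1/8}\kappa_\infty\}$.

## 6. Conclusion and Extensions

For planar Poisson demand of bounded density, a free fleet and sufficient battery range, the pooling number determines the E-ADARP frontier up to constant factors. The same formula describes static, reservation-based and on-demand operation, and a fixed timetable attains it.

The constants have not been optimized. The results are informative when vehicles can pool many users, and they do not predict percentage differences at a small fixed capacity. We do not prove that the normalized optimum converges or that the root gap vanishes. These questions remain open, as do the corresponding laws for irregular road networks and scarce recharging stations.
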